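# ReLU networks cannot preserve the concavity of coarse-scale surrogates in numerical homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal coarse-scale stiffness matrix in the numerical homogenization of a linear elliptic problem is a concave function of the diffusion coefficient with respect to the Loewner order. ReLU networks are known to approximate this matrix to arbitrary accuracy. This paper asks whether they can do so while preserving concavity. In two and three dimensions they cannot. For coefficients that vary on a scale $\varepsilon$, every concave ReLU surrogate with at most $c\,\varepsilon^{-d}$ unknowns has an error of at least $c$, whatever its size, architecture, or coarse basis. We identify the cause by characterizing the uniform limits of concave matrix-valued ReLU networks as the maps with a separable Hessian. We then show that squaring the activation function removes the obstruction. A local network of almost linear size yields a concave and monotone surrogate with the accuracy of the Localized Orthogonal Decomposition method.

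## 1. Introduction

Numerical homogenization replaces a partial differential equation with a coefficient on a microscale $\varepsilon$ by a linear system on a much coarser scale $H$. Methods such as the Localized Orthogonal Decomposition (LOD) [MP14, MP20] achieve an error of order $H$ without periodicity or scale separation; see [AHP21] for an overview. Their main cost lies in local problems on a fine scale $h$, which have to be solved again whenever the coefficient changes.

Kröpfl, Maier, and Peterseim [KMP22] proposed to replace these local computations by a single neural network; see [KPU25] for random coefficients. In [KMP23, Thm. 4.3], they proved that a ReLU network with $\mathcal O(h^{-2}|\log h|^4(|\log H|H/h)^{3d})$ parameters retains the accuracy of the LOD. Dörich, Maier, and Ullmer [DMU26] reduced the size to $\mathcal O(h^{-1}|\log h|(|\log H|^2H/h)^d)$.

Accuracy is not the only property of interest. The construction in [KMP23, Sec. 3.1] is arranged so that its approximate matrix inversions preserve symmetry, and positive definiteness can also be built into a network [XHD21]. The ideal LOD matrix has a further property: the energy of every coarse function is *concave* in the coefficient. This makes the compliance of every load convex, which underlies convex formulations of design problems [BS03] and of coefficient identification [Har23]. Since such many-query problems are a natural use of a network surrogate, we ask:

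*Can a ReLU network produce an accurate coarse-scale surrogate that is concave in the coefficient?*

For scalar outputs there is no obstruction, because a concave function is approximated by minima of its tangent planes. The matrix-valued case turns out to be different. Our main result, Theorem 4.3, states that for $d\ge2$ every concave ReLU surrogate $\mathbf S$ with $N$ unknowns satisfies

$$\operatorname{err}(\mathbf S)+(N\varepsilon^d)^{1/2}\ge c>0 .$$

Here, $\operatorname{err}(\mathbf S)$ is the worst-case $L^2$-error of the solution. No assumption is made on the size, weights, or locality of the network, or on the method that it imitates. Up to a constant factor, such a surrogate needs as many unknowns as the fine-scale finite element method, so it does not compress the problem.

Section 2 introduces the setting. In Section 3, we characterize the maps that concave ReLU networks can approximate, and Section 4 contains the lower bound. In Section 5, we show that the squared ReLU preserves concavity with a number of parameters that is linear, up to logarithms, in the number of local fine-scale unknowns.

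To our knowledge, this question has not been studied before. The closest results concern scalar functions and restricted classes of approximants. Choné and Le Meur [CL01] showed that convex finite element functions on structured meshes obey additional inequalities for the Hessian and are therefore not dense among convex functions. Additional inequalities also limit networks with sign-restricted weights [BBH+25, Gam26], and input convex networks [AXK17] may need exponential size [HL24]. The obstruction found here applies to *all* piecewise affine maps, and it persists after the stiffness matrix is inverted. The notion of separability and its detection by a linear inequality are borrowed from quantum information theory [Per96, HHH96].

**Notation.** Constants $C,c>0$, including those hidden in $\lesssim$, $\approx$, and $\mathcal O(\cdot)$, depend only on the dimension $d\le 3$ and on the coefficient bounds $\alpha,\beta$, unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and $|\cdot|$ for the Euclidean norm. The space $\mathbb S^N$ of symmetric $N\times N$ matrices carries the Loewner order $\preceq$. Matrices and algebraic vectors are set in bold face.

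## 2. Operator Compression and Concavity

In this section, we recall the LOD in the setting of [KMP23] and define the class of surrogates to be studied.

### 2.1. Setting

Let $D=(0,1)^d$ and $0<\alpha<\beta<\infty$. Let $\mathcal T_H,\mathcal T_\varepsilon,\mathcal T_h$ be nested uniform Cartesian meshes with $h\le\varepsilon<H$. The set $\mathfrak A_\varepsilon$ consists of the coefficients that are constant on each $T\in\mathcal T_\varepsilon$ with values $A_T\in[\alpha,\beta]$. We identify it with the box $[\alpha,\beta]^{\varepsilon^{-d}}$. For $A\in\mathfrak A_\varepsilon$ and $f\in L^2(D)$, the function $u\in H^1_0(D)$ solves

$$\langle A\nabla u,\nabla v\rangle=\langle f,v\rangle\qquad\text{for all }v\in H^1_0(D).$$

The conforming $Q^1$ spaces on $\mathcal T_H$ and $\mathcal T_h$ are denoted by $V_H$ and $V_h$, and $u_h\in V_h$ is the Galerkin approximation of $u$.

**Lemma 2.1** (Fine-scale error). *There is an $s>0$ such that $\|\nabla(u-u_h)\|\lesssim(h/\varepsilon)^s\|f\|$ for all $A\in\mathfrak A_\varepsilon$.*

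*Proof.* This standard estimate is derived in Section A.1 of the Appendix. ∎

### 2.2. Coarse-scale discretization by Localized Orthogonal Decomposition

Let $\mathtt N^\ell(S)$ be the patch of $\ell$ layers of coarse elements around a set $S$. We use the projection $\mathcal I_H$ onto $V_H$ from [KMP23], i.e., the elementwise $L^2$-projection followed by nodal averaging. It enlarges supports by at most one layer and satisfies

$$H^{-1}\|v-\mathcal I_Hv\|+\|\nabla\mathcal I_Hv\|\lesssim\|\nabla v\|,\qquad v\in H_0^1(D).\tag{2.1}$$

With $\mathcal W:=\ker\mathcal I_H|_{V_h}$, the ideal LOD matrix is defined by

$$\mathbf v^T\mathbf S^{\rm lod}(A)\mathbf v=\min_{w\in\mathcal W}\int_DA|\nabla(v-w)|^2\,dx,\tag{2.2}$$

where $\mathbf v$ is the nodal vector of $v\in V_H$. By (2.1), this quantity is $\approx\|\nabla v\|^2$. The corresponding coarse solution $u^{\rm lod}\in V_H$ fulfills

$$\|u-u^{\rm lod}\|\lesssim\|u-u_h\|+H\|f\|,\tag{2.3}$$

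see [MP20] and [KMP23, Sec. 2.2]. The practical method approximates $\mathbf S^{\rm lod}$ by a matrix that is assembled from local contributions, one for each $K\in\mathcal T_H$, which depend on $A|_{\mathtt N^\ell(K)}$ only.

### 2.3. Surrogates and neural networks

**Definition 2.2** (Surrogate). A *surrogate with $N$ unknowns* consists of functions $\Lambda_1,\dots,\Lambda_N\in L^2(D)$ and a continuous map $\mathbf S\colon\mathfrak A_\varepsilon\to\mathbb S^N$ with positive definite values. With $\mathbf f=(\langle f,\Lambda_j\rangle)_j$, its solution and its error are

$$u^{\mathbf S}=\sum_j(\mathbf S(A)^{-1}\mathbf f)_j\Lambda_j,\qquad\operatorname{err}(\mathbf S)=\sup_{A\in\mathfrak A_\varepsilon}\ \sup_{\|f\|=1}\|u-u^{\mathbf S}\|.$$

A matrix-valued map $\mathbf S$ is *concave* if $\mathbf v^T\mathbf S(\cdot)\mathbf v$ is concave for every $\mathbf v$. It is *monotone* if $A\le A'$ implies $\mathbf S(A)\preceq\mathbf S(A')$.

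The right-hand side of (2.2) is a minimum of increasing linear functions of $A$. Hence, $\mathbf S^{\rm lod}$ is concave and monotone. For any concave surrogate, the compliance $\mathbf f^T\mathbf S^{-1}\mathbf f=\max_{\mathbf v}(2\mathbf f^T\mathbf v-\mathbf v^T\mathbf S\mathbf v)$ is convex in $A$.

A *neural network* $\Psi$ is a composition of $L(\Psi)$ affine maps with a componentwise activation function between them. Its number of non-zero weights and biases is $M(\Psi)$. We consider the ReLU $\rho(x)=\max\{0,x\}$ and its square $\rho^2$. On a box, the realizations of ReLU networks are exactly the continuous piecewise affine maps with finitely many pieces [ABMM18]. We therefore call $\mathbf S$ a *ReLU surrogate* if it is such a map. This includes every surrogate that is assembled from local ReLU networks, and also those based on leaky ReLU or maxout units.

## 3. Concave Approximation by ReLU Networks

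Let $X\subset\mathbb R^n$ be a compact box with non-empty interior, and let $\mathbf F\colon X\to\mathbb S^N$ be continuous and piecewise affine. Across a facet with unit normal $\nu$, only the normal derivative jumps, say by $-\mathbf J$. The facet thus contributes the density $-\mathbf J\otimes\nu\nu^T$ to the Hessian, and $\mathbf F$ is concave if and only if $\mathbf J\succeq0$ on all facets. This motivates the following definition.

**Definition 3.1** (Separable Hessian). Let $\mathcal K\subset\mathbb S^N\otimes\mathbb S^n$ be the convex cone generated by the tensors $\mathbf J\otimes\nu\nu^T$ with $\mathbf J\succeq0$ and $\nu\in\mathbb R^n$. A continuous map $\mathbf F\colon X\to\mathbb S^N$ has a *separable Hessian* if

$$-\int_X\mathbf F\otimes D^2\chi\,dx\in\mathcal K\qquad\text{for all }0\le\chi\in C_c^\infty(\operatorname{int}X).$$

For smooth maps, this means that $-D^2\mathbf F(x)\in\mathcal K$ for all $x$.

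**Theorem 3.2** (Limits of concave ReLU networks). *A continuous map $\mathbf F\colon X\to\mathbb S^N$ is a uniform limit of concave realizations of ReLU networks if and only if it has a separable Hessian.*

*Proof.* Necessity follows from the discussion above, since $\mathcal K$ is closed. For sufficiency, we add small oscillations that move the curvature of $\mathbf F$ onto hyperplanes, and then interpolate. The details are given in Section A.2. ∎

Separability is a stronger condition than concavity. To see this, define for $\mathbb S^2$-valued maps of two variables

$$\mathcal L\mathbf C:=\partial_s^2C_{22}+2\,\partial_s\partial_tC_{12}+\partial_t^2C_{11}.\tag{3.1}$$

A contribution $\mathbf J\otimes\nu\nu^T$ to $D^2\mathbf C$ adds $(\nu_2,\nu_1)\mathbf J(\nu_2,\nu_1)^T\ge0$ to $\mathcal L\mathbf C$. Hence, $\mathcal L\mathbf C\ge0$ whenever $-\mathbf C$ has a separable Hessian.

**Remark 3.3** (Matrix inversion). Take $\mathbf a=(1,0)^T$, $\mathbf b=(1,1)^T$, $\mathbf v_1=(-1,1)^T$, $\mathbf v_2=(0,1)^T$, and

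$$C_{ij}(s,t)=\mathbf v_i^T(\mathbf{Id}+s\,\mathbf a\mathbf a^T+t\,\mathbf b\mathbf b^T)^{-1}\mathbf v_j .$$

This map is convex near the origin. Since $\mathbf v_2\perp\mathbf a$ and $\mathbf v_1\perp\mathbf b$, however,

$$\mathcal L\mathbf C(0,0)=2(\mathbf v_1\cdot\mathbf a)(\mathbf a\cdot\mathbf b)(\mathbf b\cdot\mathbf v_2)=-2 .$$

Thus, the inversion networks in [KMP23] can preserve symmetry, but no sufficiently accurate ReLU network can preserve the convexity of the inverse.

## 4. Error Analysis of Concave ReLU Surrogates

Remark 3.3 also shows why Theorem 3.2 does not settle our question. The solution of a surrogate involves $\mathbf S^{-1}$, and inversion can create the curvature that ReLU networks lack. We will show that $N$ unknowns cannot do this in many more than $N$ places at once. Throughout this section and Appendix B, we assume $d\ge2$ unless stated otherwise. We rescale so that $\alpha=1-\delta$ and $\beta=1+\delta$.

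### 4.1. A random plane of coefficients

For $i=1,2$, fix $u_i^0\in C_c^\infty(D)$ with $u_i^0=x_i$ on $[\frac14,\frac34]^d$, and set $f_i=-\Delta u_i^0$. With the solutions $u_i$ and $u_i^{\mathbf S}$ for these loads, the exact and the approximate compliance matrices are

$$C_{ij}(A)=\langle f_i,u_j\rangle,\qquad\widehat C_{ij}(A)=\langle f_i,u_j^{\mathbf S}\rangle=\mathbf f_i^T\mathbf S(A)^{-1}\mathbf f_j .$$

They satisfy

$$|C_{ij}-\widehat C_{ij}|\lesssim\operatorname{err}(\mathbf S).\tag{4.1}$$

Let $0<r\le\delta/10$ and $m=\lceil r^{-4}\rceil$, and suppose that $m^2\varepsilon\le1/8$. The *cells* $Q$ are the cubes of the grid $m^2\varepsilon\mathbb Z^d$ that lie in $[\frac14,\frac34]^d$. Their union $\Omega$ and their number $n$ satisfy

$$|\Omega|\ge4^{-d},\qquad n\ge(4m^2\varepsilon)^{-d}.\tag{4.2}$$

We identify $\mu\in\mathbb R^n$ with the function $\sum_Q\mu_Q1_Q$. Consider the plane waves

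$$w_j(x)=\cos(\kappa\,k_j\cdot x),\qquad\kappa=\frac{2\pi}{m\varepsilon},\qquad k_1=e_1,\quad k_2=e_2,\quad k_3=e_1+e_2,$$

and let $\bar w_j$ be their elementwise means on $\mathcal T_\varepsilon$. For $\zeta=(\zeta^1,\zeta^2)\in[-2r^2,2r^2]^{2n}$, set

$$A_\zeta=1+r\,1_\Omega\bar w_3+\zeta^1\bar w_1+\zeta^2\bar w_2 .$$

Then $\|A_\zeta-1\|_{L^\infty}\le5r\le\delta/2$. Finally, let $\xi\in[-r^2,r^2]^{2n}$ and $\sigma\in\{-1,1\}^n$ be independent and uniformly distributed. We regard $\mathbf C$ and $\widehat{\mathbf C}$ as functions of $(s,t)\in(-r^4,r^4)^2$ through

$$\zeta=\xi+(s\sigma,t\sigma).\tag{4.3}$$

All constants in the next two lemmas are independent of $r$.

**Lemma 4.1** (Exact compliance). *For all $\xi,\sigma,s,t$, it holds that $\mathcal L\mathbf C=-\frac12|\Omega|\,r+\mathcal O(r^2)$.*

*Proof.* The leading term comes from the resonance $k_1+k_2=k_3$ at third order in the weak-contrast expansion; cf. [Mil02] for such expansions. The full proof is in Section B.1. ∎

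**Lemma 4.2** (Surrogate compliance). *Let $\mathbf S$ be a concave ReLU surrogate with $N$ unknowns and $\operatorname{err}(\mathbf S)\le1$. For every $0\le\chi\in C_c^\infty((-r^4,r^4)^2)$ with integral one, the distribution $\mathcal L\widehat{\mathbf C}$ satisfies*

$$\mathbb E\big[(\mathcal L\widehat{\mathbf C})(\chi)\big]\ge-C\big(r^2+\operatorname{err}(\mathbf S)+\sqrt{N/n}\big).$$

*Proof.* The kinks of $\mathbf S$ contribute non-negative terms. The remaining curvature is created by the inversion. It is a Gram form of vectors in $\mathbb R^N$, and the random signs make it small on average. See Section B.2. ∎

### 4.2. Error in solution

**Theorem 4.3** (Concave ReLU surrogates do not compress). *Let $d\in\{2,3\}$. There is a constant $c_0=c_0(d,\alpha,\beta)>0$ such that every concave ReLU surrogate with $N\ge 1$ unknowns satisfies*

$$\operatorname{err}(\mathbf S)+(N\varepsilon^d)^{1/2}\ge c_0 .$$

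*The same bound holds for every surrogate with a separable Hessian.*

*Proof.* We may assume $\eta:=\operatorname{err}(\mathbf S)\le1$. Suppose first that $m^2\varepsilon\le1/8$, and choose $\chi$ in Lemma 4.2 with $\|D^2\chi\|_{L^1}\lesssim r^{-8}$. Integration by parts and (4.1) give

$$|(\mathcal L\mathbf C-\mathcal L\widehat{\mathbf C})(\chi)|\lesssim r^{-8}\eta .$$

Together with Lemmas 4.1 and 4.2, this yields

$$\tfrac12\,4^{-d}\,r\le C\big(r^2+r^{-8}\eta+\sqrt{N/n}\big).$$

Now fix $r=r(d,\alpha,\beta)$ so small that the term $Cr^2$ can be absorbed. This fixes $m$, and the claim follows from (4.2). If $m^2\varepsilon>1/8$ for this $m$, the claim follows from $N\ge1$.

By Theorem 3.2, a surrogate with a separable Hessian is a uniform limit of concave piecewise affine maps. As $\mathfrak A_\varepsilon$ is compact, these maps are eventually positive definite and their errors converge. This proves the last assertion. ∎

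**Corollary 4.4.** *Let $d\in\{2,3\}$.*

1. *If $\varepsilon\le cH$, every concave surrogate on $V_H$ that is assembled from ReLU networks has an error of at least $c_0/2$.*
2. *For fixed $0<\eta\le c_0/2$, the least number of unknowns of a concave ReLU surrogate with error at most $\eta$ lies between $c\,\varepsilon^{-d}$ and $C(\eta)\,\varepsilon^{-d}$.*

*Proof.* The lower bounds follow from Theorem 4.3 and $\dim V_H\le H^{-d}$. For the upper bound, take the finite element matrix on $V_h$, which is linear in $A$. By Lemma 2.1, a mesh size $h\approx\eta^{1/s}\varepsilon$ suffices. ∎

Without the constraint of concavity, $\mathcal O(\eta^{-d})$ unknowns are enough for every $\varepsilon$, by (2.3) and the density of ReLU networks.

**Remark 4.5** (Scope). Theorem 4.3 also excludes the following ways around the obstruction.

1. *Requiring only convex compliances.* Let $\mathbf S$ be a ReLU surrogate such that $\mathbf f^T\mathbf S^{-1}\mathbf f$ is convex for all $\mathbf f\in\mathbb R^N$. Its normal derivative jumps by $(\mathbf S^{-1}\mathbf f)^T\mathbf J(\mathbf S^{-1}\mathbf f)\ge0$ across a facet. Hence $\mathbf J\succeq0$, and $\mathbf S$ is concave.
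2. *Combining concave scalar outputs.* An affine map plus $\sum_k\varphi_k(A)\mathbf J_k$, with continuous concave $\varphi_k$ and fixed $\mathbf J_k\succeq0$, has a separable Hessian. This covers input convex networks with arbitrary activation functions and a semidefinite output layer.
3. *Transforming the input.* Suppose that a ReLU network acts on the values $\log A_T$ or $1/A_T$, and that the result is concave in $A$. Between the kinks, its Hessian equals $\sum_T\partial_T^2\mathbf S\otimes e_Te_T^T$ with $\partial_T^2\mathbf S\preceq0$. The kinks contribute product terms as before, so the Hessian is separable.

**Remark 4.6** (One dimension). Theorem 4.3 fails for $d=1$. There, the finite element method with elementwise harmonic means of $A$ has an error of order $H$; cf. [BO83]. Each harmonic mean is a scalar concave function and can be replaced by a minimum of finitely many tangent planes.

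## 5. How Smooth Is Enough? – Concave Surrogates from Squared ReLU Networks

We now show that the obstruction is due to the activation function, and not to locality or to the size of the network. In this section, $H/h$ is a power of two, and the $\Lambda_j$ are the nodal basis functions of $V_H$.

**Theorem 5.1** (Concave local networks). *Let $\eta\in(0,1)$. There are $\ell\lesssim\log(H/(\varepsilon\eta))$ and $\rho^2$-networks $\Psi_K$, $K\in\mathcal T_H$, that map $A|_{\mathtt N^\ell(K)}$ to local matrices and have the following properties.*

1. *The assembled matrix $\mathbf S^{\rm nn}$ is symmetric, monotone, and concave on $\mathfrak A_\varepsilon$.*
2. *It satisfies $\mathbf S^{\rm lod}(A)\preceq\mathbf S^{\rm nn}(A)\preceq(1+\eta)\,\mathbf S^{\rm lod}(A)$ for all $A\in\mathfrak A_\varepsilon$.*
3. *$L(\Psi_K)\lesssim\ell$ and $M(\Psi_K)\lesssim\ell\,\log(H/h)\,(\ell H/h)^d$.*

*The network is the same for all elements whose patch does not touch $\partial D$.*

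*Proof.* We unroll a preconditioned iteration for the correctors, which localizes them as in [KPY18]. The preconditioner is of BPX type [BPX90], as recently used for local LOD problems in [BDP26]. Products are realized exactly by $\rho^2$-networks [LTY20]. The additional step is to bound the loss of monotonicity and concavity by a sum of exponentially small local terms, which a local quadratic correction then compensates. See Appendix C. ∎

**Corollary 5.2.** *For $\eta=H\le 1/2$, we have $\ell\lesssim|\log\varepsilon|$ and $\operatorname{err}(\mathbf S^{\rm nn})\lesssim H+(h/\varepsilon)^s$. In particular, the error is $\mathcal O(H)$ if $h\lesssim H^{1/s}\varepsilon$.*

*Proof.* Property 2 gives

$$0\le\langle f,u^{\rm lod}-u^{\mathbf S^{\rm nn}}\rangle\le\eta\langle f,u^{\rm lod}\rangle\lesssim\eta\|f\|^2 .$$

Both solution operators are self-adjoint on $L^2(D)$, so their difference has norm $\mathcal O(\eta)$. It remains to apply (2.3) and Lemma 2.1. ∎

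**Remark 5.3** (Monotonicity). Apart from concavity, ReLU networks can keep all of these structural properties. Interpolate the local maps of Theorem 5.1 on the Kuhn triangulation of a fine uniform grid in their input box. The assembled result is the Kuhn interpolant of $\mathbf S^{\rm nn}$. Its values are convex combinations of positive definite matrices, and its partial derivatives are difference quotients along grid edges. It is therefore a monotone ReLU surrogate that is arbitrarily close to $\mathbf S^{\rm nn}$. We claim no size bound for this construction.

## 6. Conclusion and Outlook

We have shown that, for $d\ge2$, a surrogate cannot be coarse, accurate, concave, and piecewise affine at the same time. Any one of the four requirements can be dropped, and the other three can then be met. In particular, the ReLU and its square behave differently once concavity is prescribed. The first leaves an error that no amount of parameters removes, while the second reaches the accuracy of the LOD at almost linear size.

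Our results are worst-case statements about approximation. The constant $c_0$ is small and has not been optimized, and its sharp dependence on the contrast $\beta/\alpha$ is open. Further, Theorem 5.1 provides particular weights. It would be useful to have a trainable architecture that is concave for all weights and still accurate. By Theorem 4.3, such an architecture has to produce Hessians that are not separable.

## Appendix A. Proofs in Sections 2 and 3

### A.1. Proof of Lemma 2.1

Extend $A$ by $\alpha$ and mollify it on the scale $\tau=\sqrt{h\varepsilon}$. The result $\widetilde A$ takes values in $[\alpha,\beta]$, satisfies $|\nabla\widetilde A|\lesssim1/\tau$, and differs from $A$ on a set of measure $\mathcal O(\tau/\varepsilon)$. Let $\widetilde u$ be the corresponding solution.

Meyers' estimate [Mey63], applied after reflection at the faces of $D$, gives $\|\nabla u\|_{L^p}\lesssim\|f\|$ for some $p=p(d,\alpha,\beta)>2$. Hence,

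$$\|\nabla(u-\widetilde u)\|\lesssim\|(A-\widetilde A)\nabla u\|\lesssim(\tau/\varepsilon)^{1/2-1/p}\|f\|.$$

Since $D$ is convex, $\|\widetilde u\|_{H^2}\lesssim\|\Delta\widetilde u\|\lesssim\tau^{-1}\|f\|$. Céa's lemma now bounds the error by $C\big((\tau/\varepsilon)^{1/2-1/p}+h/\tau\big)\|f\|$. ∎

### A.2. Proof of Theorem 3.2

The cone $\mathcal K$ is closed, because it is generated by the compact set of tensors with $\operatorname{tr}\mathbf J=|\nu|=1$, on which the trace equals one. This completes the proof of necessity. For sufficiency, let $\mathbf F$ have a separable Hessian. In this proof, constants may depend on the map under consideration, but not on the parameter $\tau$ below.

*Step 1: Decomposition of the Hessian.* For every normalized generator,

$$\mathbf{Id}\otimes\mathbf{Id}-\mathbf J\otimes\nu\nu^T=(\mathbf{Id}-\mathbf J)\otimes\mathbf{Id}+\mathbf J\otimes(\mathbf{Id}-\nu\nu^T)\in\mathcal K .$$

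As the generators span the whole space, $\mathbf{Id}\otimes\mathbf{Id}$ is an interior point of $\mathcal K$. Dilate $\mathbf F$ slightly about the center of $X$, mollify it, and subtract a small multiple of $|x|^2\mathbf{Id}$. These operations change $\mathbf F$ arbitrarily little on $X$. We may thus assume that $\mathbf F$ is smooth near a larger box $X'$, with $-D^2\mathbf F(x)\in\operatorname{int}\mathcal K$ on $X'$.

The cone generated by the tensors with $\nu\in\mathbb Z^n$ is dense in $\mathcal K$. Each value $-D^2\mathbf F(x)$ therefore lies in the interior of a simplex with vertices in this cone. Barycentric coordinates and a partition of unity give a finite decomposition

$$-D^2\mathbf F(x)=\sum_i\mathbf J_i(x)\otimes\nu_i\nu_i^T,\qquad x\in X',$$

with smooth $\mathbf J_i\succeq0$ and $0\neq\nu_i\in\mathbb Z^n$. By adding zero terms, we include the coordinate vectors among the $\nu_i$.

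*Step 2: Moving the curvature onto hyperplanes.* Let $p$ be the $1$-periodic function with $p(y)=y(y-1)/2$ on $[0,1]$. In the spirit of Nash's corrugations [Nas54], set

$$\mathbf F_\tau(x)=\mathbf F(x)+\tau^2\sum_i\mathbf J_i(x)\,p(\nu_i\cdot x/\tau).$$

Off the hyperplanes $\nu_i\cdot x\in\tau\mathbb Z$, we have $p''=1$, and hence $D^2\mathbf F_\tau=\mathcal O(\tau)$. Across such a hyperplane, the $i$-th term makes the normal derivative jump by $-\tau|\nu_i|\mathbf J_i\preceq0$.

*Step 3: Interpolation.* The hyperplanes $\nu_i\cdot x\in\mathbb Z$ cut $\mathbb R^n$ into a periodic complex of rational polytopes. Its barycentric subdivision has finitely many simplices up to translation. All its facets lie in hyperplanes $\nu'_j\cdot x\in\mathbb Z$ for finitely many non-zero $\nu_j'\in\mathbb Z^n$.

Scale this triangulation by $\tau$, and let $\mathbf G_\tau$ be the nodal interpolant of $\mathbf F_\tau$. On each simplex, $\nabla\mathbf G_\tau-\nabla\mathbf F_\tau=\mathcal O(\tau^2)$. All jumps of the normal derivative of $\mathbf G_\tau$ are therefore $\preceq C\tau^2\mathbf{Id}$. Let $q_\tau$ be the piecewise affine interpolant of $y^2$ on $\tau\mathbb Z$, whose slope jumps by $2\tau$ at each node. Then

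$$\mathbf G_\tau(x)-C\tau\sum_jq_\tau(\nu_j'\cdot x)\,\mathbf{Id}$$

is piecewise affine, and all its jumps are negative semidefinite. It is thus concave, and it differs from $\mathbf F$ by $\mathcal O(\tau)$ on $X$. ∎

## Appendix B. Proofs in Section 4

Let $\Gamma$ be the orthogonal projection of $L^2(D)^d$ onto $\nabla H^1_0(D)$. Let $R_A$ be the inverse of $\Gamma A\Gamma$ on this subspace, extended by zero. Then

$$\|R_A\|\le1/\alpha,\qquad\nabla u_i=R_A\nabla u_i^0,\qquad C_{ij}=\langle\nabla u_i^0,R_A\nabla u_j^0\rangle .$$

Whenever $A$ and $A+b$ are admissible, we have the resolvent identity

$$R_{A+b}=R_A-R_AbR_A+R_AbR_{A+b}bR_A.\tag{B.1}$$

For $A=A_\zeta$, the function $B=A-1$ is supported in $\Omega$ and bounded by $5r$. Since $\nabla u_i^0=e_i$ on $\Omega$, it follows that

$$R_A=\Gamma-\Gamma B\Gamma+\mathcal O(r^2),\qquad\nabla u_i=\nabla u_i^0-\Gamma(Be_i)+\mathcal O(r^2).\tag{B.2}$$

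Remainders are measured in the operator norm or in the $L^2$-norm, as appropriate.

### B.1. Proof of Lemma 4.1

*Step 1: Plane waves.* For $\mu\in[-1,1]^n$ and a unit vector $e$, we claim that

$$\Gamma(\mu\bar w_je)=\mu\bar w_j\,\frac{k_j\cdot e}{|k_j|^2}\,k_j+\mathcal O(r^2).\tag{B.3}$$

Choose cut-off functions $0\le\phi_Q\le1$ in $H^1_0(Q)$ with $|\nabla\phi_Q|\lesssim\kappa$ that equal one outside a boundary layer of width $m\varepsilon$. These layers have total measure $\mathcal O(1/m)$, and $|w_j-\bar w_j|\lesssim1/m$. Hence,

$$\psi=\kappa^{-1}\sum_Q\mu_Q\phi_Q\sin(\kappa\,k_j\cdot x)\in H^1_0(D)$$

satisfies $\|\nabla\psi-\mu\bar w_jk_j\|\lesssim m^{-1/2}\le r^2$. This proves (B.3) for $e$ parallel to $k_j$.

For $e\perp k_j$, the field $(ek_j^T-k_je^T)\nabla\psi$ is divergence-free and thus lies in $\ker\Gamma$. It equals $|k_j|^2\mu\bar w_je+\mathcal O(r^2)$. The general case follows by linearity.

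*Step 2: The second derivatives.* The variables $s$ and $t$ move the coefficient in the directions $b=\sigma\bar w_1$ and $b'=\sigma\bar w_2$. Set

$$X=b\nabla u_2,\qquad X'=b'\nabla u_1,\qquad Y=b\nabla u_1,\qquad Y'=b'\nabla u_2 .$$

By (B.1),

$$\tfrac12\mathcal L\mathbf C=\langle X,R_AX\rangle+\langle X',R_AX'\rangle+\langle X,R_AX'\rangle+\langle Y,R_AY'\rangle .$$

According to (B.3), the fields $\Gamma(be_2)$ and $\Gamma(b'e_1)$ are $\mathcal O(r^2)$. With (B.2), we get $\|\Gamma X\|+\|\Gamma X'\|\lesssim r$. Since $R_A=\Gamma R_A\Gamma$, the first three terms are $\mathcal O(r^2)$.

*Step 3: The leading term.* Inserting (B.2) in the last term gives

$$\begin{aligned}\langle Y,R_AY'\rangle={}&\langle\Gamma(be_1),(1-B)\Gamma(b'e_2)\rangle-\langle b\,\Gamma(Be_1),\Gamma(b'e_2)\rangle\\&-\langle\Gamma(be_1),b'\,\Gamma(Be_2)\rangle+\mathcal O(r^2).\end{aligned}$$

By (B.3), we may replace $\Gamma(be_1)$ by $be_1$ and $\Gamma(b'e_2)$ by $b'e_2$ at the cost of $\mathcal O(r^2)$. The first term then vanishes, as $e_1\cdot e_2=0$. Moreover, $B=r1_\Omega\bar w_3+\mathcal O(r^2)$, so that

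$$\Gamma(Be_i)=\tfrac r2\,1_\Omega\bar w_3\,(e_1+e_2)+\mathcal O(r^2),\qquad i=1,2.$$

The signs cancel in the product $bb'=1_\Omega\bar w_1\bar w_2$. Therefore,

$$\langle Y,R_AY'\rangle=-r\int_\Omega w_1w_2w_3\,dx+\mathcal O(r^2)=-\tfrac14|\Omega|\,r+\mathcal O(r^2),$$

because each cell consists of full periods and $\cos x\cos y\cos(x+y)$ has mean $1/4$. ∎

### B.2. Proof of Lemma 4.2

Write $\eta=\operatorname{err}(\mathbf S)$ and $\gamma=r^2+\eta\le2$. The map $\zeta\mapsto\mathbf S(A_\zeta)$ is piecewise affine, and hence affine near almost every $\zeta$. At such a point, and for directions $b=\mu\bar w_j$ with $j\in\{1,2\}$, define

$$\mathbf X_b=\mathbf S^{-1/2}(\partial_b\mathbf S)\,\mathbf S^{-1/2},\qquad\mathbf z_i=\mathbf S^{-1/2}\mathbf f_i .$$

Fix $i,j\in\{1,2\}$, and let $\mathbf y_Q=\mathbf X_{1_Q\bar w_j}\mathbf z_i\in\mathbb R^N$. These vectors depend on $\zeta$ only, and $\mathbf X_{\mu\bar w_j}\mathbf z_i=\sum_Q\mu_Q\mathbf y_Q$.

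*Step 1: A bound in every direction.* We claim that

$$\Big|\sum_Q\mu_Q\mathbf y_Q\Big|^2\lesssim\frac{|\mu|^2}{n}+\gamma\qquad\text{for all }\mu\in[-1,1]^n.\tag{B.4}$$

Let $A=A_\zeta$, $b=\mu\bar w_j$, and $\tau=\delta/2$. Then $A\pm\tau b\in\mathfrak A_\varepsilon$, and concavity gives

$$0\prec\mathbf S(A\pm\tau b)\preceq\mathbf S^{1/2}(\mathbf{Id}\pm\tau\mathbf X_b)\,\mathbf S^{1/2}.$$

In particular, $\|\tau\mathbf X_b\|_2<1$. Inversion reverses the order, so

$$\begin{aligned}\widehat C_{ii}(A+\tau b)+\widehat C_{ii}(A-\tau b)-2\widehat C_{ii}(A)&\ge2\,\mathbf z_i^T\big((\mathbf{Id}-\tau^2\mathbf X_b^2)^{-1}-\mathbf{Id}\big)\mathbf z_i\\&\ge2\tau^2|\mathbf X_b\mathbf z_i|^2 .\end{aligned}$$

By (B.1) and (B.2), the same second difference of $C_{ii}$ is at most

$$2\tau^2\alpha^{-1}\|b\nabla u_i\|^2\lesssim\|b\|^2+r^2\le|\mu|^2/n+r^2 .$$

The two second differences agree up to $\mathcal O(\eta)$ by (4.1). This proves (B.4).

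*Step 2: The role of the dimension $N$.* Next, we show that

$$\sum_Q|\mathbf y_Q|^2\lesssim\sqrt{N/n}+\gamma.\tag{B.5}$$

For $\mathbf g\in\mathbb R^N$, take $\mu_Q=\operatorname{sign}(\mathbf g\cdot\mathbf y_Q)$ in (B.4). This gives $\sum_Q|\mathbf g\cdot\mathbf y_Q|\lesssim|\mathbf g|$. Averaging over a standard Gaussian vector $\mathbf g$ yields $\sum_Q|\mathbf y_Q|\lesssim\sqrt N$.

The cells with $|\mathbf y_Q|\le n^{-1/2}$ thus contribute $\mathcal O(\sqrt{N/n})$ to (B.5). The set $I$ of the remaining cells has $\mathcal O(\sqrt{Nn})$ elements. Averaging (B.4) over all $\mu$ with entries $\pm1$ on $I$ and zero elsewhere gives

$$\sum_{Q\in I}|\mathbf y_Q|^2\lesssim\frac{\#I}{n}+\gamma\lesssim\sqrt{N/n}+\gamma .$$

*Step 3: The coefficient hides most of the signs.* Fix $(s,t)$. The random vector $\zeta$ in (4.3) has a density, so the $\mathbf y_Q$ are defined almost surely. Conditionally on $\zeta$, the signs $\sigma_Q$ are independent. Let $\bar\sigma_Q\in[-1,1]$ be their conditional means.

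If $(\zeta_Q^1,\zeta_Q^2)\in[-r^2+r^4,\,r^2-r^4]^2$, both signs are equally likely, and $\bar\sigma_Q=0$. This event fails with probability at most $4r^2$. Hence, $\mathbb E|\bar\sigma|^2\le4r^2n$. With (B.4) and (B.5), we obtain

$$\mathbb E\Big|\sum_Q\sigma_Q\mathbf y_Q\Big|^2\le\mathbb E\Big[\Big|\sum_Q\bar\sigma_Q\mathbf y_Q\Big|^2+\sum_Q|\mathbf y_Q|^2\Big]\lesssim\gamma+\sqrt{N/n}.\tag{B.6}$$

*Step 4: The distribution $\mathcal L\widehat{\mathbf C}$.* Fix $\xi$ and $\sigma$. As a function of $(s,t)$, the matrix $\mathbf S$ is concave and affine on finitely many polygons. Thus, $\widehat{\mathbf C}$ is continuous and smooth on each closed polygon. Its second derivatives consist of densities on the polygons and on the edges.

Across an edge with unit normal $\nu$, the gradient of $\mathbf S$ jumps by $-\mathbf J\otimes\nu$ with $\mathbf J\succeq0$. With $\mathbf u_i=\mathbf S^{-1}\mathbf f_i$, the gradient of $\widehat C_{ij}$ jumps by $(\mathbf u_i^T\mathbf J\mathbf u_j)\,\nu$. The edge density of $\mathcal L\widehat{\mathbf C}$ is therefore

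$$(\nu_1\mathbf u_2+\nu_2\mathbf u_1)^T\,\mathbf J\,(\nu_1\mathbf u_2+\nu_2\mathbf u_1)\ge0 .$$

Inside the polygons, with $b=\sigma\bar w_1$ and $b'=\sigma\bar w_2$, differentiating the inverse gives

$$\begin{aligned}\mathcal L\widehat{\mathbf C}&=2|\mathbf X_b\mathbf z_2|^2+2|\mathbf X_{b'}\mathbf z_1|^2+2\,\mathbf X_b\mathbf z_2\cdot\mathbf X_{b'}\mathbf z_1+2\,\mathbf X_b\mathbf z_1\cdot\mathbf X_{b'}\mathbf z_2\\&\ge-|\mathbf X_b\mathbf z_1|^2-|\mathbf X_{b'}\mathbf z_2|^2 .\end{aligned}$$

Test with $\chi$, take the expectation, and exchange it with the integral over $(s,t)$. The assertion follows from (B.6) with $i=j=1$ and $i=j=2$. ∎

## Appendix C. Proof of Theorem 5.1

*Step 1: A local preconditioner.* Let $\psi_\lambda$ run through the nodal basis functions of the meshes of sizes $H,H/2,\dots,h$, normalized by $\|\nabla\psi_\lambda\|=1$. Each of them is supported in the patch $\omega_z$ of coarse elements around some vertex $z$. We use the optimality of the BPX decomposition [BPX90, Osw94] on these patches. It states that, uniformly in $H$ and $h$,

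$$\|\nabla v\|^2\approx\min\Big\{\sum_\lambda c_\lambda^2:\ v=\sum_{\operatorname{supp}\psi_\lambda\subset\omega_z}c_\lambda\psi_\lambda\Big\},\qquad v\in V_h\cap H^1_0(\omega_z).\tag{C.1}$$

Set $\widetilde\psi_\lambda=\psi_\lambda-\mathcal I_H\psi_\lambda\in\mathcal W$ and, for $F\in L^2(D)^d$,

$$PF=\theta\sum_\lambda\langle F,\nabla\widetilde\psi_\lambda\rangle\,\nabla\widetilde\psi_\lambda .$$

The operator $P$ is self-adjoint, maps into $\nabla\mathcal W$, and enlarges supports by at most three layers of coarse elements. By (C.1), (2.1), and duality,

$$\sum_{\operatorname{supp}\psi_\lambda\subset\omega_z}\langle F,\nabla\widetilde\psi_\lambda\rangle^2\lesssim\|F\|^2_{L^2(\mathtt N^1(\omega_z))} .$$

Since these patches have bounded overlap, we can fix $\theta\approx1$ such that $0\preceq P\preceq\beta^{-1}$.

For a lower bound, split $w\in\mathcal W$ as $w=\sum_zI_h(\Lambda_zw)$. Here, $I_h$ is the nodal interpolation on $\mathcal T_h$, and $\Lambda_z$ runs through the coarse hat functions of all vertices. By (2.1),

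$$\sum_z\|\nabla I_h(\Lambda_zw)\|^2\lesssim\|\nabla w\|^2+H^{-2}\|w\|^2\lesssim\|\nabla w\|^2 .$$

Expand each term by (C.1) and apply $\mathsf{id}-\mathcal I_H$. This gives $w=\sum_\lambda c_\lambda\widetilde\psi_\lambda$ with $\sum_\lambda c_\lambda^2\lesssim\|\nabla w\|^2$. The Cauchy–Schwarz inequality then shows that $P\succeq p_0$ on $\nabla\mathcal W$ for some $p_0\approx1$.

*Step 2: The iteration.* For $n\ge1$, define

$$R_n=\sum_{k=0}^{n-1}(\mathsf{id}-PA)^kP,\qquad U_n=\mathsf{id}-R_nA=(\mathsf{id}-PA)^n,\qquad T_n=AU_n=A-AR_nA .$$

We have

$$R_n=P^{1/2}\sum_{k=0}^{n-1}(\mathsf{id}-P^{1/2}AP^{1/2})^kP^{1/2},$$

and the spectrum of $P^{1/2}AP^{1/2}$ on $\nabla\mathcal W$ lies in $[\alpha p_0,1]$. Hence, $R_n$ and $T_n$ are self-adjoint, and $0\preceq R_n\preceq R_\infty$. The limit $R_\infty$ is the inverse of the compression of $A$ to $\nabla\mathcal W$, extended by zero. Thus, $\langle T_\infty\nabla v,\nabla v\rangle$ is the quadratic form (2.2). With $q=1-\alpha p_0/2$, we get

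$$T_\infty\preceq T_n\preceq T_\infty+Cq^n.\tag{C.2}$$

From $\partial_bR_\infty=-R_\infty bR_\infty$, we obtain

$$\partial_bT_\infty=U_\infty^*bU_\infty,\qquad\partial_b^2T_\infty=-2\,U_\infty^*bR_\infty bU_\infty .$$

The defects of these identities after $n$ steps are

$$E_1(b)=\partial_bT_n-U_n^*bU_n,\qquad E_2(b)=\partial_b^2T_n+2\,U_n^*bR_nbU_n .$$

Let $\|b\|_{L^\infty}\le1$, and let $y\in\mathbb C$ with $|y|\le\alpha\beta p_0/2$. Then $\mathsf{id}-P^{1/2}(A+yb)P^{1/2}$ has norm at most $q$ on $\nabla\mathcal W$. The operators $R_n,U_n,T_n$ therefore converge at the rate $q^n$, uniformly on this disc. Cauchy's estimate and homogeneity in $b$ give

$$\|E_j(b)\|\lesssim q^n\|b\|^j_{L^\infty},\qquad j=1,2.$$

*Step 3: Localization of the defects.* Each $E_j(b)$ is a linear combination of products of multiplication operators and at most $3n$ factors $P$. For $K\in\mathcal T_H$, the field $E_j(b)(1_KF)$ is thus supported in $\mathtt N^{9n}(K)$. It does not change if $b$ is set to zero outside this patch. With $\ell=18n$ and Young's inequality, we obtain

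$$\begin{aligned}|\langle E_j(b)F,F\rangle|&\lesssim q^n\sum_K\ \sum_{K'\subset\mathtt N^{9n}(K)}\|b\|^j_{L^\infty(\mathtt N^{9n}(K))}\|F\|_{L^2(K)}\|F\|_{L^2(K')}\\&\lesssim n^dq^n\sum_K\|b\|^j_{L^\infty(\mathtt N^\ell(K))}\|F\|_{L^2(K)}^2 .\end{aligned}\tag{C.3}$$

Let $\tau=C_1n^dq^n$, where $C_1$ is the total hidden constant in (C.3).

*Step 4: The corrected surrogate.* Define

$$\varphi_K(A)=\sum_{T\in\mathcal T_\varepsilon,\ T\subset\mathtt N^\ell(K)}\big((2\beta+1)A_T-A_T^2\big).$$

On $\mathfrak A_\varepsilon$, we have $0\le\varphi_K\lesssim(\ell H/\varepsilon)^d$. For elementwise constant directions $b$,

$$\partial_b\varphi_K\ge\|b\|_{L^\infty(\mathtt N^\ell(K))}\ \text{ if }b\ge0,\qquad\partial_b^2\varphi_K\le-2\|b\|^2_{L^\infty(\mathtt N^\ell(K))}.$$

The local matrices are

$$\mathbf\Theta_K[i,j]=\big\langle(T_n+\tau\varphi_K)(1_K\nabla\Lambda_j),\nabla\Lambda_i\big\rangle,$$

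where $j$ runs through the vertices of $K$ in $D$. They depend on $A|_{\mathtt N^\ell(K)}$ only. Their sum $\mathbf S^{\rm nn}$ is symmetric, with

$$\mathbf v^T\mathbf S^{\rm nn}\mathbf v=\langle T_n\nabla v,\nabla v\rangle+\tau\sum_K\varphi_K\|\nabla v\|_{L^2(K)}^2 .$$

By (C.3), the derivatives of the last sum dominate the defects. Therefore,

$$\begin{aligned}\partial_b(\mathbf v^T\mathbf S^{\rm nn}\mathbf v)&\ge\langle bU_n\nabla v,U_n\nabla v\rangle\ge0&&\text{for }b\ge0,\\ \partial_b^2(\mathbf v^T\mathbf S^{\rm nn}\mathbf v)&\le-2\langle R_nbU_n\nabla v,bU_n\nabla v\rangle\le0&&\text{for all }b.\end{aligned}$$

This is property 1. Further, (C.2) and $\|\nabla v\|^2\lesssim\mathbf v^T\mathbf S^{\rm lod}\mathbf v$ imply

$$\mathbf S^{\rm lod}\preceq\mathbf S^{\rm nn}\preceq\big(1+Cn^{2d}q^n(H/\varepsilon)^d\big)\,\mathbf S^{\rm lod}.$$

Property 2 thus holds for a suitable $n\approx\log(H/(\varepsilon\eta))$.

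*Step 5: The network.* Starting from the at most $2^d$ fields $1_K\nabla\Lambda_j$, we perform $n$ steps $F\mapsto F-P(AF)$. All iterates are piecewise $Q^1$ on $\mathcal T_h$ and supported in $\mathtt N^{3n}(K)$. They are described by $\mathcal O(n_\ell)$ elementwise nodal values, where $n_\ell=(\ell H/h)^d$.

Multiplication by $A$ requires one product per value. Each product is realized exactly by four neurons, since

$$4xy=\rho^2(x+y)+\rho^2(-x-y)-\rho^2(x-y)-\rho^2(y-x).$$

With $y=1$, the same formula passes a value on to the next layer.

Each fine element meets the supports of $\mathcal O(\log(H/h))$ functions $\psi_\lambda$. Moreover, each $\widetilde\psi_\lambda$ is a combination of a bounded number of the $\psi_{\lambda'}$. On the patch, $P$ is therefore a product of four matrices with $\mathcal O(n_\ell\log(H/h))$ non-zero entries each. One step thus takes $\mathcal O(1)$ layers and $\mathcal O(n_\ell\log(H/h))$ parameters.

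The final multiplication by $A$, the evaluation of $\varphi_K$, and the products with the $\nabla\Lambda_i$ take $\mathcal O(1)$ further layers and $\mathcal O(n_\ell)$ parameters. This proves property 3. Away from $\partial D$, the construction is invariant under translations by coarse grid vectors, so a single network serves all these elements. ∎
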